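# A Short Proof of the Uniform Consistency of Generalized Fréchet Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aveni, Bladt and Mukherjee showed that empirical $\phi$-means on a Heine–Borel metric space are strongly consistent, uniformly over a compact class of losses with an integrable envelope and unique population means. We prove their theorem from monotone convergence, compactness and the scalar strong law. Following Wald, we find finitely many integrable functions whose sample averages need only be positive for all empirical $\phi$-means to be near their targets. The proof needs no uniform law of large numbers, Lipschitz estimate, localization lemma or uniform separation of minima, and it allows non-convex losses. The same argument gives the centered version of the theorem and an exponential deviation bound that is uniform in the loss.

## 1. Introduction

On a metric space $(\mathcal X,\rho)$, Fréchet (1948) located the center of a probability measure $\mu$ by minimizing expected squared distance. Other increasing functions $\phi$ of the distance lead to medians, power means and Huber means, all of which are instances of the *$\phi$-mean*
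$$
\mathfrak m^\phi_\mu:=\operatorname*{arg\,min}_{x\in\mathcal X}\int\phi(\rho(x,y))\,\mu(\mathrm dy).
$$
When several losses are compared on one sample, or the loss is chosen from the data, consistency is needed simultaneously in $\phi$. This is the main theorem of Aveni, Bladt and Mukherjee (2024), a paper we call ABM.

Their proof approximates the population objectives by the empirical ones. It confines all minimizers to one compact set, establishes a uniform law of large numbers there through Lipschitz estimates and bracketing, bounds the separation of the minima uniformly in $\phi$, and combines these facts in an argmin lemma.

We avoid approximating the objectives. To exclude a point $x$ as a minimizer, it is enough to show that one other point $z$ does better, and this depends only on the sign of the average of
$$
y\longmapsto\phi(\rho(x,y))-\phi(\rho(z,y)).
$$
A single minorant with positive expectation settles that sign on a whole neighborhood of $(\phi,x)$. Two observations then remove the remaining steps. The argument works at $x=\infty$, so localization is not a separate task. The same minorant also serves for the population and for the sample, so both sets of minimizers are trapped in the same small ball and no separation estimate is needed.

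Section 2 sets up notation, Section 3 states the theorems, and Section 4 contains their complete proof. Section 5 treats centered objectives and exponential bounds, and Section 6 lists remaining questions. No result of ABM is assumed.

### 1.1. Literature Review

Strong laws for Fréchet means go back to Ziezold (1977) and Bhattacharya and Patrangenaru (2003). More general fixed losses and spaces are treated by Schötz (2022), Park and Jung (2023), Evans and Jaffe (2024) and Jaffe (2024).

Uniformity in the criterion is obtained by Portier (2015) for abstract $M$-estimators and by Cao (2026) for diffusion means on compact manifolds. Like ABM, both go through uniform convergence of the objectives. One could shorten the proof in ABM by quoting a uniform law for compact parameter sets, such as that of Jennrich (1969). This would replace the Lipschitz and bracketing estimates, but would leave the localization, separation and argmin steps in place.

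The technique used here is classical. Taking infima over shrinking neighborhoods and passing to a finite cover is the method of Wald (1949); see also van der Vaart (1998, Theorem 5.14). Compactification of the parameter space appears in Kiefer and Wolfowitz (1956) and Bahadur (1967). The centering and normalization in Section 5 follow Huber (1967), and the passage to nearby losses parallels the maximum theorem of Berge (1963). Wald's theorem itself concerns one criterion. Our contribution is to apply his construction to the difference displayed above, jointly in the loss and the point, and to show that this one step yields the whole uniform theorem.

## 2. Generalized Fréchet Means

Throughout, $(\mathcal X,\rho)$ has the Heine–Borel property, meaning that its closed balls are compact. We fix a Borel probability measure $\mu$ on $\mathcal X$ and independent observations $X_1,X_2,\dots$ with law $\mu$, and put $\hat\mu_n:=n^{-1}\sum_{j\le n}\delta_{X_j}$.

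Let $\Phi_0$ be the set of continuous, non-decreasing, unbounded functions $[0,\infty)\to[0,\infty)$. It carries the metrizable topology of uniform convergence on compact intervals. The losses of ABM form the subclasses $\Phi_{\rm ex}\subseteq\Phi\subseteq\Phi_0$, where $\Phi$ consists of the convex bijections of $[0,\infty)$ and
$$
\Phi_{\rm ex}:=\{\phi\in\Phi:\gamma_\phi<\infty\},\qquad \gamma_\phi:=\sup_{t\ge0}\frac{\phi(t+1)}{\phi(t)+\phi(1)}.
$$

**Definition 2.1.** For $\phi\in\Phi_0$ and a Borel probability measure $\nu$ on $\mathcal X$, set
$$
F^\phi_\nu(x):=\int\phi(\rho(x,y))\,\nu(\mathrm dy),\qquad \mathfrak m^\phi_\nu:=\operatorname*{arg\,min}_{x\in\mathcal X}F^\phi_\nu(x).
$$
We write $\mathfrak m^\phi$ when $\nu=\mu$ and $\mathfrak m^\phi_n$ when $\nu=\hat\mu_n$.

## 3. Main Results

Errors are measured by the one-sided Hausdorff distance $\rho_\infty(A,B):=\sup_{a\in A}\rho(a,B)$. The first theorem concerns one loss, and the second is the main result.

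**Theorem 3.1.** *If $\phi\in\Phi_{\rm ex}$ and $F^\phi_\mu$ is finite at some point, then $\rho_\infty(\mathfrak m^\phi_n,\mathfrak m^\phi)\to0$ almost surely.*

**Theorem 3.2.** *Let $\Psi\subseteq\Phi_0$ be non-empty and compact. Suppose that some $\psi\in\Phi_{\rm ex}$ satisfies $\phi\le\psi$ for all $\phi\in\Psi$, and that $F^\psi_\mu$ is finite at some point. If $\mathfrak m^\phi$ is a singleton for each $\phi\in\Psi$, then*
$$
\sup_{\phi\in\Psi}\rho_\infty(\mathfrak m^\phi_n,\mathfrak m^\phi)\longrightarrow0\qquad\text{almost surely.}
$$

These statements contain Theorems 3.1 and 3.2 of ABM. There, $\Psi$ is also required to lie in $\Phi_{\rm ex}$, and an earlier version further assumes $\sup_{\phi\in\Psi}\gamma_\phi<\infty$.

## 4. Condition Verification and Proofs of Theorems 3.1 and 3.2

In this section $\Psi$ and $\psi$ are as in Theorem 3.2, except that uniqueness is not assumed until the last step. The setting of Theorem 3.1 is the case $\Psi=\{\phi\}$, $\psi=\phi$. We first add a point at infinity, then prove a deterministic lemma, and finally apply it.

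### 4.1. Finiteness, Continuity, and Existence

Since $\mathcal X$ is locally compact and separable, its one-point compactification $\overline{\mathcal X}=\mathcal X\cup\{\infty\}$ is compact and metrizable. If $\mathcal X$ is already compact, the added point is isolated. Put $\rho(\infty,y):=\infty$ for $y\in\mathcal X$, and $\phi(\infty):=\infty$. By the Heine–Borel property, $x\mapsto\rho(x,y)$ is continuous from $\overline{\mathcal X}$ to $[0,\infty]$.

**Lemma 4.1.**

1. *For every $z\in\mathcal X$, the function $\psi(\rho(z,\cdot))$ is $\mu$-integrable.*
2. *For every $y\in\mathcal X$, the map $(\phi,x)\mapsto\phi(\rho(x,y))$ is continuous from $\Psi\times\overline{\mathcal X}$ to $[0,\infty]$.*
3. *For every $\phi\in\Psi$, the sets $\mathfrak m^\phi$ and $\mathfrak m^\phi_n$ are non-empty and compact.*

*Proof.* (1) Let $F^\psi_\mu(o)<\infty$. Since $\psi(t+1)\le\gamma_\psi(\psi(t)+\psi(1))$, induction shows that $\psi(\rho(o,\cdot)+k)$ is integrable for every integer $k\geq0$. This function dominates $\psi(\rho(z,\cdot))$ once $k\ge\rho(o,z)$.

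(2) Let $\phi_k\to\phi$ in $\Psi$ and $t_k\to t$ in $[0,\infty]$. If $t<\infty$, locally uniform convergence gives $\phi_k(t_k)\to\phi(t)$. If $t=\infty$, monotonicity gives $\liminf_k\phi_k(t_k)\ge\phi(r)$ for every finite $r$, so $\phi_k(t_k)\to\infty$.

(3) Let $\nu$ be $\mu$ or $\hat\mu_n$. By (2) and Fatou's lemma, $F^\phi_\nu$ is lower semicontinuous on the compact space $\overline{\mathcal X}$, so its minimizers form a non-empty compact set. That set lies in $\mathcal X$, because $F^\phi_\nu$ is finite on $\mathcal X$ and infinite at $\infty$. ∎

### 4.2. An Abstract Covering Lemma

The next lemma is Wald's construction with an additional parameter.

**Lemma 4.2 (Finitely many minorants).** *Let $K$ be a non-empty compact metrizable space, let $\phi\in\Psi$, and let $h:\Psi\times K\times\mathcal X\to(-\infty,\infty]$ satisfy the following conditions.*

- **(H1)** *$h(\chi,x,y)$ is lower semicontinuous in $(\chi,x)$ for each $y$, and continuous in $y$ for each $(\chi,x)$.*
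- **(H2)** *There is a $\mu$-integrable $b:\mathcal X\to[0,\infty)$ with $h(\chi,x,y)\ge-b(y)$ for all $\chi,x,y$.*
- **(H3)** *$\int h(\phi,x,y)\,\mu(\mathrm dy)>0$ for every $x\in K$.*

*Then there are an open neighborhood $V$ of $\phi$ and a finite set $\mathcal G$ of $\mu$-integrable functions, each with $\int g\,\mathrm d\mu>0$, such that for every $(\chi,x)\in V\times K$,*
$$
h(\chi,x,\cdot)\ge g\quad\text{for some }g\in\mathcal G.
$$
*Each $g\in\mathcal G$ is bounded above and satisfies $g\ge-b$.*

*Proof.* Fix metrics on $\Psi$ and $K$, and a point $x\in K$. Let $V_k$ and $U_k$ be the open balls of radius $1/k$ about $\phi$ and $x$, and put
$$
g_k(y):=\min\Bigl\{k,\ \inf_{(\chi,u)\in V_k\times U_k}h(\chi,u,y)\Bigr\}.
$$
As an infimum of continuous functions, $g_k$ is upper semicontinuous and hence Borel. We have $-b\le g_k\le k$ by (H2), and $g_k\uparrow h(\phi,x,\cdot)$ by the lower semicontinuity in (H1). Monotone convergence and (H3) give a $k$ with $\int g_k\,\mathrm d\mu>0$. Denote the corresponding $g_k,V_k,U_k$ by $g^x,V^x,U^x$.

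Finitely many sets $U^{x_1},\dots,U^{x_N}$ cover $K$. Take $V:=\bigcap_iV^{x_i}$ and $\mathcal G:=\{g^{x_1},\dots,g^{x_N}\}$. ∎

### 4.3. Verifying the Hypotheses

Say that a measure $\nu$ *passes* $\mathcal G$ if $\int g\,\mathrm d\nu>0$ for every $g\in\mathcal G$. The measure $\mu$ passes any set $\mathcal G$ supplied by Lemma 4.2. Since $\mathcal G$ is finite, the scalar strong law shows that, almost surely, $\hat\mu_n$ passes it for all large $n$. This is the only probabilistic input.

*Proof of Theorems 3.1 and 3.2.* Fix $\varepsilon>0$ and $\phi\in\Psi$, and choose $z\in\mathfrak m^\phi$. Put
$$
B_\phi:=\{x\in\mathcal X:\rho(x,\mathfrak m^\phi)<\varepsilon\},\qquad K:=\overline{\mathcal X}\setminus B_\phi,
$$
$$
h(\chi,x,y):=\chi(\rho(x,y))-\chi(\rho(z,y)).
$$
The set $K$ is compact and contains $\infty$. Lemma 4.1 gives (H1), and also (H2) with $b=\psi(\rho(z,\cdot))$. Condition (H3) says that $F^\phi_\mu(x)>F^\phi_\mu(z)$ on $K$, which holds because $K$ contains no minimizer. Let $V_\phi$ and $\mathcal G_\phi$ be given by Lemma 4.2.

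Let $\nu$ be $\mu$ or $\hat\mu_n$. If $\nu$ passes $\mathcal G_\phi$, then for every $\chi\in V_\phi$ and $x\in K$ there is $g\in\mathcal G_\phi$ with
$$
F^\chi_\nu(x)-F^\chi_\nu(z)\ge\int g\,\mathrm d\nu>0,
$$
so $x$ does not minimize $F^\chi_\nu$. Thus
$$
\nu\text{ passes }\mathcal G_\phi\quad\Longrightarrow\quad\mathfrak m^\chi_\nu\subseteq B_\phi\ \text{ for all }\chi\in V_\phi.\tag{1}
$$
Taking $\chi=\phi$, $\nu=\hat\mu_n$ and $\varepsilon=1,\frac12,\frac13,\dots$ proves Theorem 3.1.

Now assume uniqueness, so that each $B_\phi$ is a ball of radius $\varepsilon$. Cover $\Psi$ by $V_{\phi_1},\dots,V_{\phi_M}$ and let $\mathcal G:=\bigcup_i\mathcal G_{\phi_i}$. Suppose $\hat\mu_n$ passes $\mathcal G$. For $\chi\in V_{\phi_i}$, applying (1) to $\hat\mu_n$ and to $\mu$ places both $\mathfrak m^\chi_n$ and $\mathfrak m^\chi$ in the ball $B_{\phi_i}$. Therefore
$$
\hat\mu_n\text{ passes }\mathcal G\quad\Longrightarrow\quad\sup_{\chi\in\Psi}\rho_\infty(\mathfrak m^\chi_n,\mathfrak m^\chi)\le2\varepsilon.\tag{2}
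$$
Almost surely the left side holds for all large $n$. Taking $\varepsilon=1,\frac12,\frac13,\dots$ proves Theorem 3.2. ∎

**Remark 1.** Under uniqueness, (1) with $\nu=\mu$ says that $\phi\mapsto\mathfrak m^\phi$ is continuous. Together with Theorem 3.2 and the triangle inequality, this gives $\rho_\infty(\mathfrak m_n^{\hat\phi_n},\mathfrak m^{\phi_\infty})\to0$ almost surely whenever random losses $\hat\phi_n$ converge almost surely to $\phi_\infty$ in $\Psi$. These are the conclusions of Corollaries 1 and 2 in the current version of ABM.

## 5. Centered Objectives and Exponential Bounds

For convex losses, Theorem 3.3 in the current version of ABM weakens the moment assumption by centering the objective. We recover that result by changing only the function $h$.

Let $\Psi\subseteq\Phi$ be non-empty and compact, fix $o\in\mathcal X$, and define
$$
H_R(r):=\sup_{\phi\in\Psi}\bigl[\phi(r+R)-\phi(r)\bigr],\qquad G^\phi_\nu(x):=\int\bigl[\phi(\rho(x,y))-\phi(\rho(o,y))\bigr]\,\nu(\mathrm dy).
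$$
In this section $\mathfrak m^\phi_\nu$ denotes the set of minimizers of $G^\phi_\nu$. This agrees with Definition 2.1 whenever $F^\phi_\nu$ is finite everywhere, and in particular for $\nu=\hat\mu_n$. Write $D_n:=\sup_{\phi\in\Psi}\rho_\infty(\mathfrak m^\phi_n,\mathfrak m^\phi)$.

**Theorem 5.1.** *Suppose $H_R(\rho(o,\cdot))$ is $\mu$-integrable for every $R>0$. Then each $G^\phi_\mu$, $\phi\in\Psi$, is finite and continuous, and $\mathfrak m^\phi$ is non-empty and compact. If in addition $\Psi$ has one element, or every $\mathfrak m^\phi$ has one element, then $D_n\to0$ almost surely.*

*Proof.* The function $H_R$ is finite by compactness and non-decreasing by convexity. For $z\in\mathcal X$ put $b_z:=H_1(\rho(z,\cdot))$. If $\rho(o,z)\le R$, then $b_z\le H_{R+1}(\rho(o,\cdot))$, so $b_z$ is integrable.

For $\chi\in\Psi$, every secant slope of $\chi$ on $[0,r]$ is at most $\chi(r+1)-\chi(r)$. Together with monotonicity and the triangle inequality, this gives
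$$
\chi(\rho(x,y))-\chi(\rho(z,y))\ge-\rho(x,z)\,b_z(y)\qquad(x,y,z\in\mathcal X).\tag{3}
$$
Using (3) also with $x$ and $z$ exchanged shows that $G^\chi_\mu$ is finite and Lipschitz on bounded sets.

Now define
$$
h_z(\chi,x,y):=\frac{\chi(\rho(x,y))-\chi(\rho(z,y))}{1+\rho(x,z)}\quad(x\in\mathcal X),\qquad h_z(\chi,\infty,y):=\chi(1).
$$
By (3), condition (H2) holds with $b=b_z$. In (H1), only lower semicontinuity at $x=\infty$ needs checking. Let $\chi_k\to\chi$ and $x_k\to\infty$. Since $\chi_k(1)\to\chi(1)$, we may assume $x_k\in\mathcal X$. Convexity gives $\chi_k(t)\ge\chi_k(1)t$ for $t\ge1$, so for large $k$,
$$
h_z(\chi_k,x_k,y)\ge\frac{\chi_k(1)\rho(x_k,y)-\chi_k(\rho(z,y))}{1+\rho(x_k,z)}\longrightarrow\chi(1).
$$
Thus (H1) holds.

Fatou's lemma applied to $h_o$ gives
$$
\liminf_k\frac{G^\phi_\mu(x_k)}{1+\rho(x_k,o)}\ge\phi(1)>0
$$
for every sequence in $\mathcal X$ tending to $\infty$. The closed set $\{G^\phi_\mu\le0\}$ is therefore bounded, and it contains $o$. Hence $\mathfrak m^\phi$ is non-empty and compact.

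Finally, take $z\in\mathfrak m^\phi$ and $K$ as in Section 4.3. For $x\in\mathcal X$ and $\nu\in\{\mu,\hat\mu_n\}$, the $\nu$-integral of $h_z(\chi,x,\cdot)$ has the sign of $G^\chi_\nu(x)-G^\chi_\nu(z)$. This fact and $\phi(1)>0$ give (H3). Lemma 4.2, whose proof does not involve the envelope $\psi$, then yields (1).

Under uniqueness, (2) follows from (1) as before. If $\Psi=\{\phi\}$, it follows directly with $\mathcal G=\mathcal G_\phi$. The scalar strong law completes the proof. ∎

Because (2) involves only finitely many sample averages, the bound of Chernoff (1952) gives a deviation estimate. We use outer probability $\mathbb P^*$ so that measurability of $D_n$ is not needed.

**Proposition 5.2.** *Assume all hypotheses of Theorem 5.1, including one of its two singleton conditions. Suppose that for every $R>0$ there is $\lambda>0$ with $\int e^{\lambda H_R(\rho(o,y))}\,\mu(\mathrm dy)<\infty$. Then for every $\varepsilon>0$ there are $C,c>0$ such that*
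$$
\mathbb P^*(D_n>2\varepsilon)\le Ce^{-cn}\qquad(n\ge1).
$$

*Proof.* Each $g$ in the set $\mathcal G$ of (2) is bounded above and is at least $-b_z$ for some $z$. Hence $L(s):=\int e^{-sg}\,\mathrm d\mu$ is finite near $0$, with $L(0)=1$ and $L'(0)=-\int g\,\mathrm d\mu<0$. Choose $s>0$ with $L(s)<1$. Markov's inequality gives $\mathbb P(\int g\,\mathrm d\hat\mu_n\le0)\le L(s)^n$. Sum over $g\in\mathcal G$ and apply (2). ∎

The moment condition holds for every $\mu$ if $\mathcal X$ is bounded. It also holds for every $\mu$ if the losses share a Lipschitz constant, as Huber losses do when their parameter ranges over a compact subinterval of $(0,\infty)$. This gives the exponential concentration anticipated in the discussion section of ABM, uniformly in the loss.

## 6. Discussion and Open Problems

The set $\mathcal G$ comes from a compactness argument, so the proof does not show how the constants in Proposition 5.2 depend on $\varepsilon$. Explicit constants would require a growth condition at the minimizers and quantitative control of the covers. The proof also relies on local compactness to add the point at infinity. It would be interesting to find an equally short argument, uniform in the loss, for the infinite-dimensional spaces of Jaffe (2024).
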